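# Causes at a Distance in the Structural-Model Approach: Exact Bounds for Layered Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how Halpern and Pearl's causes depend on the distance between cause and effect in Eiter and Lukasiewicz's layered causal graphs. For layers of $l$ variables with $d\ge 3$ values, the answer is governed by the size $\omega=\Theta(d^l/\sqrt l)$ of a certain largest antichain. If one layer is repeated, then the distances at which an event is a cause form an ultimately periodic set. In the worst case, its least element is $2^{(1+o(1))\omega}$ and its period is $2^{2^{(1/2+o(1))\omega}}$. Triply exponential periods occur even in time-invariant systems in which nothing actually changes. We also decide causes and explanations in layered graphs in time $2^{(1+o(1))\omega}$ times a polynomial, and show that this is optimal under the Strong Exponential Time Hypothesis.

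## 1 INTRODUCTION

In the structural-model approach of Halpern and Pearl [12], an event is a cause if the effect depends on it under a suitable contingency. Deciding this is $\Sigma_2^P$-complete [6]. Later versions of the definition [13, 11] are also intractable [1, 11]. Recent algorithmic work includes the treatment of fault trees [3] and the enumeration of all causes [22].

Eiter and Lukasiewicz [7] identified tractable cases, among them causal trees and layered causal graphs with bounded domains and bounded width. Their method passes sets of sets of values from one layer to the next. For width $l$ and domain size $d$, it needs time $2^{O(d^l)}$ times a polynomial.

A layered graph is exactly what results from unfolding a dynamic system over time. This suggests a question that seems not to have been raised: *if one layer is repeated again and again, at which times is the initial event a cause of the final one?* For plain counterfactual dependence on a fixed alternative, two trajectories are compared, so the verdict repeats within $d^{2l}$ steps. The following example shows that causes involve more than two trajectories.

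**Example 1.1** *(dial)* A dial has positions $0,1,2$. At every tick, it advances cyclically if a button is held, and otherwise snaps back to $0$. An alarm sounds iff the dial is at $2$ at the inspection time $t$. In fact, the dial starts at $0$ and nobody touches the button. Under the contingency that the button is always held, the alarm depends on the initial position for every $t$. Nevertheless, the initial position is a cause of the silence only for $t\le 1$ (see Example 3.1). □

Temporal structural equations have been studied with regard to model checking [9] and as a model of computation [10]. Automata for a different, trace-based notion of cause are analyzed in [4]. Doubly exponential lower bounds in a width parameter are known for other $\exists\forall$ problems [17]. To our knowledge, none of this work answers the question above or gives the exact cost of the tractable cases in [7].

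Our contributions are stated in terms of
$$\omega=\omega(d,l)=\max_j \binom{l-1}{j}(d-1)^j .$$

- For systems whose equations stop changing after at most $l$ steps, we determine how irregular the times of causation can be. In the worst case, the first such time is $2^{(1+o(1))\omega}$, periodic behavior begins at time $2^{(2+o(1))\omega}$, and the period is $2^{2^{(1/2+o(1))\omega}}$. These bounds are unconditional.

- Up to a constant factor in $\omega$, the same values are attained by time-invariant systems that rest in a fixed point. Deciding whether an event is ever a cause in a time-invariant system given by circuits is EXPSPACE-complete.

- We lower the exponent for deciding causes and explanations in layered graphs from $O(d^l)$ to $(1+o(1))\omega$. Under the Strong Exponential Time Hypothesis (SETH), the constant $1$ cannot be improved. This also holds for causal trees of in-degree 2, where $\omega=d-1$.

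- Up to constant factors in $\omega$, the results for layered graphs carry over to the updated definition of cause [13].

We use several known techniques. Antichains are counted by the container method [16], as in the proof of Kleitman's theorem [15] in [2]. Moving many tokens by one input word is familiar from synchronizing automata [8], and grouping variables is standard in reductions under SETH [19]. Section 6 draws on the theory of unary automata [5]. The main new ingredient is a construction that turns the resets in the definition of cause into a memory of about $\omega$ bits, which no successful contingency can tamper with.

## 2 PRELIMINARIES

All logarithms are to base 2 unless indicated otherwise.

### 2.1 CAUSES AND EXPLANATIONS

We use the notation of [7]. A *causal model* $M=(U,V,F)$ has finite sets $U$ and $V$ of exogenous and endogenous variables, all with finite domains. Each endogenous variable is computed from its parents by a polynomial-time function in $F$, and the parent relation is acyclic. A *context* $u\in D(U)$ determines the *actual value* $Z(u)$ of each $Z\subseteq V$. We write $\phi_z(u)$ if the event $\phi$ holds under $u$ when the equations for $Z$ are replaced by the constants $z$.

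We call $X=x$ a *weak cause* of $\phi$ under $u$ iff the following hold:

**AC1.** $X(u)=x$ and $\phi(u)$.

**AC2.** There are $W\subseteq V\setminus X$, $w\in D(W)$, and $\bar x\in D(X)$ such that (a) $\neg\phi_{\bar xw}(u)$, and (b) $\phi_{xw\hat z}(u)$ whenever $\hat Z\subseteq V\setminus(X\cup W)$ and $\hat z=\hat Z(u)$.

In (b), we say that the variables in $\hat Z$ are *reset*. For a single variable $X$, weak causes coincide with *actual causes* [6]. All our lower bounds use a single variable.

We call $X=x$ an *explanation* of $\phi$ relative to a set of contexts $\mathcal C$ iff the following hold:

**EX1.** $\phi$ holds throughout $\mathcal C$.

**EX2.** $X=x$ is a weak cause of $\phi$ in each context of $\mathcal C$ where it holds.

**EX3.** No restriction of $X=x$ to a proper subset of $X$ satisfies EX2.

**EX4.** $X=x$ holds in some but not all contexts of $\mathcal C$.

### 2.2 LAYERED MODELS AND SYSTEMS

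A model is *layered* for $X\subseteq V$ and $Y\in V$ iff $V$ has a partition $V_0,\dots,V_t,\{Y\}$ with $X\subseteq V_0$ such that every arrow within $V$ leads from one part to the next. Its *width* is $\max_i|V_i|$. In [7], this shape is required only after irrelevant variables have been removed, which takes polynomial time.

A value of a layer is a *state*. Under a fixed context, the equations amount to an initial state $\hat z_0$ and maps $f_i\colon D(V_i)\to D(V_{i+1})$ and $g\colon D(V_t)\to D(Y)$. The actual states are $\hat z_{i+1}=f_i(\hat z_i)$. A *causal tree of in-degree 2* is a layered model in which each $V_i$ consists of a path variable and a side variable without endogenous parents.

Let $D=\{0,\dots,d-1\}$. A *system* of width $l$ consists of a state $\hat z_0\in D^l$, maps $f_0,f_1,\ldots\colon D^l\to D^l$, and a map $g\colon D^l\to\{0,1\}$. For each $t$, it defines a layered model $M_t$. The system is *stationary* with *onset* $t_0$ iff $t_0\le l$ and $f_i=f_{t_0}$ for all $i\ge t_0$. It is *autonomous* iff $t_0=0$. It is *at rest* iff all $\hat z_i$ are equal.

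For a stationary system, an event $X=x$ at time $0$, and a value $y$, let
$$T=\{t\ge t_0\mid X=x\text{ is a weak cause of }Y=y\text{ in }M_t\}.$$
The *delay* is $\min T$, if $T\neq\emptyset$. Consider all pairs $(\tau,p)$ with $\tau\ge0$ and $p\ge1$ such that $t\in T\Leftrightarrow t+p\in T$ for every $t\ge\tau$. The *threshold* is the least $\tau$, and the *period* is the least $p$, occurring in such a pair.

### 2.3 THE PARAMETER $\omega$

Throughout, $m=l-1$. For $z,z'\in D^m$, write $z'\le z$ iff $z'$ arises from $z$ by changing some entries to $0$. The *rank* of $z$ is its number of nonzero entries. The states of one rank form an antichain, and the largest such level has size $\omega$.

Asymptotic statements refer to either of two *regimes*:

**(I)** Layered models with fixed $d\ge3$ and $l\to\infty$. Here, $\omega\sim d^l/\sqrt{2\pi(d-1)l}$ by Stirling's formula.

**(II)** Causal trees of in-degree 2 with $d\to\infty$. Here, $l=2$ and $\omega=d-1$.

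In both regimes, $d^l$ is polynomial in $\omega$, and $2^m=o(\omega)$.

## 3 CONFIGURATIONS

In this section, we describe what has to be remembered about a layer, and we bound the number of possibilities.

### 3.1 A FORWARD CHARACTERIZATION

For a state $z$ and a partial assignment $w$ to its layer, let $z[w]$ be $z$ overwritten by $w$. For a set $B$ of states of a layer, let ${\downarrow}B$ consist of all states obtained from members of $B$ by resetting any subset of the variables. Maps and overwriting are applied to sets elementwise.

A *choice* consists of $\bar x\in D(X)$ and partial assignments $w_0,\dots,w_t$ to $V_0\setminus X,V_1,\dots,V_t$. It determines *configurations* $(a_i,B_i)$ by
$$a_0=\hat z_0[\bar xw_0],\qquad B_0=\{\hat z_0[w_0]\},$$
$$a_{i+1}=f_i(a_i)[w_{i+1}],\qquad B_{i+1}=({\downarrow}f_i(B_i))[w_{i+1}].$$
The choice is *successful* iff $g(a_t)\ne y$ and $g(B_t)=\{y\}$.

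The following is a forward counterpart of the backward characterization in [7, Theorem 6.3].

**Theorem 3.1** *Let $M$ be layered for $X$ and $Y$, with $X(u)=x$ and $Y(u)=y$. Then, $X=x$ is a weak cause of $Y=y$ under $u$ iff some choice is successful. Every successful choice satisfies*
$$f_i(a_i)\notin{\downarrow}f_i(B_i)\quad\text{for all } i<t. \tag{$*$}$$

**Proof.** AC2 cannot hold with $Y\in W$, and resetting $Y$ gives $Y=y$. Put $w=w_0\cdots w_t$. By induction, $a_i$ is the state of $V_i$ in AC2(a), and $B_i$ is the set of its states over all the resets in AC2(b). This proves the equivalence. If $(*)$ fails at $i$, then $a_{i+1}\in B_{i+1}$. This membership persists up to $a_t\in B_t$, which excludes success. □

**Example 3.1** *(dial continued)* By $(*)$, the button must be held at all times before $t$. The dial positions in $B_i$ are then $\{0\}$ for $i=0$, $\{0,1\}$ for $i=1$, and $\{0,1,2\}$ for $i\ge2$. So no $t\ge2$ is in $T$, while $\bar x=2-t$ succeeds for $t\le1$. □

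### 3.2 COUNTING CONFIGURATIONS

The sets $B_i$ are closed under resetting the variables that $w_i$ leaves free, so they are described by antichains. The next lemma counts these.

**Lemma 3.2** *In both regimes, $D^m$ has at most $2^{(1+o(1))\omega}$ antichains.*

**Proof.** In regime (II), there are $2^{d-1}+1$. In regime (I), let $P$ be the set of states of rank at least $m/2$. A random state has expected rank at least $2m/3$. By Hoeffding's inequality, $|D^m\setminus P|\le d^me^{-m/18}=o(\omega)$. It thus suffices to count antichains in $P$. Fix $0<\varepsilon<1$.

We claim that every $S\subseteq P$ with $|S|\ge(1+\varepsilon)\omega$ has an element with at least $\varepsilon m/4$ elements of $S$ strictly below it. Let $\Delta$ be the largest such number. Form a random chain by taking a uniform state of rank $m$ and zeroing its entries in uniformly random order. The chain contains a given $z\in S$ with probability at least $1/\omega$. If $z'<z$ are in $S$ and have ranks $i<j$, then, given that it contains $z$, it contains $z'$ with probability $1/\binom ji\le2/m$.

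Let $\xi$ be the number of elements of $S$ on the chain. Then $\mu=\mathbb E\xi\ge1+\varepsilon$, and
$$\mu-1\le\mathbb E\binom\xi2\le\frac{2\mu\Delta}m .$$
Hence $\Delta\ge\varepsilon m/4$, as claimed.

Given an antichain $A\subseteq P$, start with $S=P$. While $|S|\ge(1+\varepsilon)\omega$, select an element $z$ as in the claim by a fixed rule. If $z\notin A$, delete $z$ from $S$. If $z\in A$, record $z$, and delete it and everything below it.

At most $4d^m/(\varepsilon m)$ elements are recorded, so there are $2^{O(d^m\log m/m)}=2^{o(\omega)}$ possible recorded sets. The recorded set determines the whole process, and $A$ is its union with a subset of the final $S$. So there are at most $2^{(1+\varepsilon+o(1))\omega}$ antichains. □

Call $(a_i,B_i)$ *pinned* iff $i=0$ or $w_i\ne\emptyset$. The following bound explains why $\omega$ involves $l-1$ rather than $l$ coordinates.

**Proposition 3.3** *For each actual state of a layer, there are at most $2^{(1+o(1))\omega}$ pinned configurations. At most $(i+1)2^{(1+o(1))\omega}$ configurations occur at layer $i$.*

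**Proof.** There are at most $d^{2l}$ configurations at layer $0$. If $i>0$ and $w_i\ne\emptyset$, rename values so that the actual ones are $0$. Then $B_i$ is determined by $w_i$ and a downward closed set on at most $m$ coordinates. That set is determined by its maximal elements, which form an antichain. As there are at most $(d+1)^ld^l$ pairs $(w_i,a_i)$, Lemma 3.2 gives the first bound.

Every configuration is determined by the last pinned configuration up to it and the layer at which that occurred. This gives the second bound. □

## 4 TOKEN PROGRAMS

We now show that almost all of this capacity can be used. The difficulty is that a contingency may overwrite any variable, including those that hold the data.

A *token program* has a finite set $R$ of *places*, a start place $r_0$, a set of *safe* places, and maps
$$\delta_s(\cdot,\sigma)\colon R\cup\{\mathbf 0\}\to R\cup\{\mathbf 0,\mathbf 1\}\qquad(s\ge0,\ \sigma\in\{0,1,2\})$$
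with $\delta_s(\mathbf 0,0)=\mathbf 0$. A word $\sigma_0\cdots\sigma_{s-1}$ determines sets of occupied places by
$$H_0=\{r_0\},\qquad H_{j+1}=\delta_j(H_j\cup\{\mathbf 0\},\sigma_j)\setminus\{\mathbf 0\}.$$
Intuitively, tokens are created from and discarded to $\mathbf 0$. The word *fails* as soon as $\mathbf 1$ is produced. It is *accepted* iff it does not fail and all places in $H_s$ are safe. The program is *stationary* iff $\delta_s$ does not depend on $s$.

### 4.1 SIMULATION IN LAYERED MODELS

Let $c\in\{1,m\}$. The *head* of $z\in D^m$ consists of its first $c$ entries, and the *tail* of the others. A tail is *mixed* iff it contains no $0$ and at least two different values. An antichain in $D^m$ is *$c$-admissible* iff no member has its head in $\{0,1\}^c$ or has a mixed tail.

Removing $\{0,1\}^m$ from a largest level leaves an $m$-admissible antichain of size at least $\omega-2^m$. The next theorem shows that each of its members can serve as a place.

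**Theorem 4.1** *Let $d\ge3$ and $l\ge2$, and let the places of a token program form a $c$-admissible antichain in $D^m$. Then, there are $t_0\le l$, a system of width $l$ at rest, and a variable $X$ at time $0$, such that for all $s\ge0$, $X=0$ is a weak cause of $Y=0$ in $M_{t_0+s}$ iff the program accepts some word of length $s$. If the program is stationary, then the system is stationary with onset $t_0$. For $l=2$, the models are causal trees.*

**Proof.** A layer consists of a vector $Z\in D^m$ and an input variable $I$ whose equation is the constant $0$. Initially, all variables are $0$, and $X$ is the first entry of $Z$. In every configuration, $I$ has the same value in $a_i$ and in all members of $B_i$, so we record only $Z$.

Identify $\mathbf 0$ with $0^m$ and $\mathbf 1$ with $1^m$. The set $G$ of *guards* contains the $c$ states obtained from $\mathbf 1$ by zeroing one entry of the head. If $c<m$, it also contains $(1,2,\dots,2)$.

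*Main equations.* At time $t_0+s$, let $Z=z$ and $I=\sigma$, where inputs above $2$ are read as $0$. The next value of $Z$ is
$$\begin{cases}\delta_s(z,\sigma)&\text{if }z\in R\cup\{\mathbf 0\},\\ z&\text{if }z\in(G\cup\{\mathbf 1\})\setminus\{\mathbf 0\},\\ \mathbf 1&\text{if }z\text{ has a mixed tail},\\ \mathbf 0&\text{otherwise.}\end{cases}$$
Let $Y=1$ iff the final $Z$ is $\mathbf 1$, has a mixed tail, or is an unsafe place.

*Start-up equations.* At times before $t_0$, the next $Z$ is $\mathbf 0$ whenever $I=0$. Hence the system is at rest, and AC1 holds. Now let $I\ne0$.

If $m=1$, put $t_0=1$, send $0$ to $r_0$, and send all other values to $\mathbf 1$.

If $m\ge2$, put $e=\max(c,2)$, $t_0=e+1$, and $C_i=\{0,1\}^i\setminus\{1^i\}$. Step $i$ reads only the first $\max(i,1)$ entries of $Z$, applies the following map $h_i$, and pads the result with zeros:

- $h_0(0)=2$, and $h_0(z)=1$ for $z\ne0$.
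- $h_1(1)=11$, $h_1(0)=10$, and $h_1(2)=01$.
- For $2\le i<e$, $h_i(1^i)=1^{i+1}$, and $h_i$ maps $C_i$ onto the $i+1$ maximal elements of $C_{i+1}$.
- $h_e(1^e)=\mathbf 1$, and $h_e$ maps $C_e$ onto $G\cup\{r_0\}$.

All other arguments are sent to zeros. These maps exist because $2^i-1\ge i+1$ for $i\ge2$, and $2^e-1\ge|G|+1$.

*Analysis of the start-up.* Consider a successful choice. By $(*)$, we have $\bar x\neq0$, and $I\ne0$ at all times before $t_0$. Let $m\ge2$. The entry read at time $1$ arrives with the configuration $(1,\{0,2\})$. Inductively, the entries read at time $i$ with $2\le i\le e$ arrive with $(1^i,C_i)$. Fixing any of these entries would put the first component into the second, contrary to $(*)$. Fixing other entries has no effect.

So, for every $m$, time $t_0$ is reached with
$$a=\mathbf 1,\qquad B={\downarrow}(G\cup H_s),\tag{1}$$
where $s=0$, before the intervention at that time is applied.

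*No intervention on $Z$ is possible.* Suppose that (1) holds at time $t_0+s$ and that a nonempty $w$ is applied to $Z$. There are four cases.

1. If $w$ fixes an entry of the head, then $\mathbf 1[w]=z[w]$ for the guard $z$ in which that entry is $0$. So $a[w]\in B[w]$.

2. Otherwise, $c=1<m$. If $w$ fixes the whole tail, then $\mathbf 1[w]=(1,2,\dots,2)[w]$. Again, $a[w]\in B[w]$.

3. Suppose that $w$ fixes a proper part of the tail and uses the value $0$. Then $a[w]$ is sent to $\mathbf 0$ and yields $Y=0$.

4. Suppose that $w$ fixes a proper part of the tail to nonzero values. Then $a[w]$ is $\mathbf 1$ or has a mixed tail. Also, one guard acquires a mixed tail: $(1,2,\dots,2)$ if all values of $w$ are $1$, and $(0,1,\dots,1)$ otherwise. So $a[w]$ and a member of $B[w]$ are both sent to $\mathbf 1$, and both yield $Y=1$.

Each case contradicts $(*)$ or, in the last layer, the definition of success.

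*The invariant.* By admissibility, the set $B$ in (1) satisfies $B\cap R=H_s$. It contains $\mathbf 0$, but neither $\mathbf 1$ nor a state with a mixed tail. If the next letter makes the program fail, then $\mathbf 1$ is in the image of $B$, contrary to $(*)$. Otherwise, the main equations give (1) for $s+1$. In the last layer, all members of $B$ yield $Y=0$ iff $H_s$ is safe.

Thus the inputs of a successful choice spell an accepted word. Conversely, given an accepted word, take $\bar x=1$, fix $I=1$ during the start-up, and then fix $I$ according to the word. The same computation shows that this choice is successful. □

### 4.2 SIMULATION IN AUTONOMOUS SYSTEMS

For $c=1$, the start-up has constant size. The following theorem builds it into time-invariant equations.

**Theorem 4.2** *Let $d\ge3$ and $m\ge2$, and let the places of a stationary token program form a $1$-admissible antichain in $D^m$. Then, there is an autonomous system at rest, of width $m+6$, such that $T=\{3+s\mid\text{some word of length }s\text{ is accepted}\}$.*

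**Proof.** Add to $Z$ and $I$ three variables $X,E,P$ and a pair of variables $Q$. The equations for $X$ and $E$ are the constant $0$. If $E=1$, the next values of $P$ and $Q$ are $h_0(X)$ and $h_1(P)$; otherwise they are zero. If $E=2$, the next $Z$ is $h_2(Q)$; otherwise it is given by the main equations. The system starts in the all-zero state, which is a fixed point.

Write times as subscripts. The proper descendants of $X_0$ in the layers are among $P_1$, $Q_2$, and $Z_i$ for $i\ge3$. Hence $T$ contains no $t\le2$.

In a successful choice, we may fix all layer variables other than these and $X_0$ at their values in AC2(a). This does not change the run in AC2(a). Since those values do not depend on $X_0$, every resulting run in AC2(b) was one before.

Now $(*)$ forces $E_0=E_1=1$, $E_2=2$, and $E_i\ne2$ for $3\le i<t$. Otherwise, the next layer would be computed from fixed variables alone. What remains is the system of Theorem 4.1 with $e=2$. Conversely, these values of $E$ and an accepted word on $I_3,I_4,\dots$ give a successful choice. □

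In regime (I), take the states $(2,z)$ with $z$ in a largest level of $D^{m-1}$. For large $m$, such $z$ contain a $0$, so these states form a $1$-admissible antichain. An autonomous system of width $l$ therefore offers $\omega(d,l-6)=\Theta(d^l/\sqrt l)$ places.

## 5 THE COST OF WIDTH

In this section, we consider arbitrary layered models, whose equations may differ from layer to layer. We denote the input length by $L$.

### 5.1 CAUSES

We begin with the improved algorithm.

**Theorem 5.1** *In both regimes, whether $X=x$ is a weak cause of $Y=y$ under $u$ can be decided in time $2^{(1+o(1))\omega}L^{O(1)}$.*

**Proof.** Check AC1. Compute all configurations layer by layer, removing duplicates by sorting, and apply Theorem 3.1. The successors of a configuration are computable in time polynomial in $d^l$ and $L$. Proposition 3.3 bounds the number of configurations. □

For fixed $d$, this is polynomial up to width $\log_d\log L+\frac12\log_d\log\log L+O(1)$.

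SETH [14] implies that, for every $\varepsilon>0$, satisfiability of CNF formulas with $N$ variables cannot be decided in time $2^{(1-\varepsilon)N}$ times a polynomial. Under this hypothesis, the exponent above is exact.

**Theorem 5.2** *Assume SETH, and let $\varepsilon>0$. In neither regime can weak causes be decided in time $2^{(1-\varepsilon)\omega}L^{O(1)}$, even if $X$ is a single variable and the equations are given as tables.*

**Proof.** Fix an even $b$ such that $k=\lfloor\log\binom b{b/2}\rfloor\ge(1-\varepsilon/2)b$. Consider a CNF formula with $n$ groups of $k$ variables. Give each group $b$ places, and code its assignments $\alpha$ by distinct sets $A_\alpha$ of $b/2$ of these places. Add two places, *wait* $=r_0$ and *done*. All places are safe.

The program runs in rounds, each of which is a list of options. An option occupies one step. In that step, letter $1$ executes the option and sends *wait* to *done* and *done* to $\mathbf 1$, while the other letters change nothing. A closing step sends *done* to *wait* and *wait* to $\mathbf 1$, under every letter. Thus a word that does not fail executes exactly one option per round. The rounds are as follows, and unmentioned places stay fixed.

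1. For each place of each group, there is a round with one option, which sends $\mathbf 0$ to that place.

2. For each group, there is a round with an option for each $\alpha$. It sends the group's places outside $A_\alpha$ to $\mathbf 0$.

3. For each clause, there is a round with an option for each group and each assignment $\alpha'$ to that group that satisfies the clause. It sends the group's places outside $A_{\alpha'}$ to $\mathbf 1$.

After the rounds of type 2, each group holds some $A_\alpha$. An option of type 3 avoids failure iff $A_\alpha\subseteq A_{\alpha'}$, that is, iff $\alpha=\alpha'$. So a word covering exactly these rounds can be accepted iff the formula is satisfiable.

Theorem 4.1 with $c=m$ applies for $n=\lfloor(\omega-2^m-2)/b\rfloor$. It yields a model of polynomial size that handles $nk\ge(1-\varepsilon/2-o(1))\omega$ variables.

Given a formula with $N$ variables, take the largest $l$ (resp., $d$) with $nk\le N$. Consecutive values of $\omega$ have bounded ratio, so $\omega=\Theta(N)$. Try all assignments to the other $N-nk$ variables. The supposed algorithm then decides satisfiability in time
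$$2^{N-nk+(1-\varepsilon)\omega}\le2^{N-(\varepsilon/2-o(1))\omega}$$
times a polynomial, which contradicts SETH. □

In particular, the reduction shows that causal trees become NP-hard when the bound on the domains in [7] is dropped.

### 5.2 EXPLANATIONS

The same exponent is exact for explanations.

**Corollary 5.3** *Theorems 5.1 and 5.2 also hold for deciding whether $X=x$ is an explanation of $Y=y$ relative to an explicitly listed set $\mathcal C$.*

**Proof.** EX2 and EX3 need at most $2^l|\mathcal C|$ tests for weak cause. For the lower bound, let $\mathcal C$ consist of the context in Theorem 4.1 and the context that differs from it by $X=1$. Both yield $Y=0$, and the empty conjunction is never a weak cause. Hence $X=0$ is an explanation iff it is a weak cause in the first context. □

## 6 CAUSES OVER TIME

We now answer the question from the introduction. Let $\mathrm{del}$, $\mathrm{thr}$, and $\mathrm{per}$ be the largest delay, threshold, and period among stationary systems with parameters $d$ and $l$. Our main result is proved in the next two subsections.

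**Theorem 6.1** *The set $T$ is always ultimately periodic. In both regimes,*
$$\log\mathrm{del}=(1+o(1))\,\omega,\qquad\log\mathrm{thr}=(2+o(1))\,\omega,\qquad\log\log\mathrm{per}=(\tfrac12+o(1))\,\omega .$$

### 6.1 UPPER BOUNDS

Let $\lambda(N)$ be the largest order of a permutation of $N$ points. We use two classical facts. First, $\ln\lambda(N)\sim\sqrt{N\ln N}$ [18]. Second, for every binary relation $\rho$ on $N$ points, some $p$ with $1\le p\le\lambda(N)$ satisfies $\rho^{s+p}=\rho^s$ for all $s\ge N^2$ [21].

**Proof of Theorem 6.1 (upper bounds).** Consider the triples $(\hat z_i,a_i,B_i)$ that occur for some choice at some time $i\ge t_0$, and let $N$ be their number. The successor relation on triples does not depend on time. By Theorem 3.1, $t_0+s\in T$ iff a path of length $s$ leads from one fixed set of triples to another.

Hence $T$ is ultimately periodic, with delay at most $t_0+N$, threshold at most $t_0+N^2$, and period at most $\lambda(N)$. It remains to show that $N\le2^{(1+o(1))\omega}$.

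In regime (II), an untouched side variable may be regarded as fixed at its actual value. So all configurations are pinned, and Proposition 3.3 suffices.

In regime (I), every triple lies on an intervention-free run that starts from a pinned triple or from a triple at time $t_0$. By Proposition 3.3, there are at most $2^{(1+o(1))\omega}$ such starting points. We show that each run visits only $2^{o(\omega)}$ triples.

Put $\nu=d^l$. After $\nu$ steps, the actual state has some period $p\le\nu$. From then on, $p$ steps transform $B$ into its image under one fixed relation on $D^l$. So $B$ takes at most $\nu+p(\nu^2+\lambda(\nu))$ values on the run. The number of triples is at most $\nu^2$ times this, which is $2^{O(\sqrt{\nu\log\nu})}=2^{o(\omega)}$. □

### 6.2 LOWER BOUNDS

A *ring machine* $K$ has a finite nondeterministic control and a queue, which initially holds $n$ blanks. In each step, it removes the front symbol and appends one symbol. Let $L_n(K)$ be the set of lengths of its runs that end in an accepting control state.

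The following lemma simulates such machines with exact timing and about one place per stored bit.

**Lemma 6.2** *Let $b\ge3$, and let $K$ have at most $\gamma_b=\binom{b-1}{\lfloor(b-1)/2\rfloor}$ symbols. For every $n\ge2$, some stationary token program with $n(b+2)+O(1)$ places accepts words of exactly the lengths $2n+(2b+1)s$ with $s\in L_n(K)$. The constant depends only on $K$ and $b$.*

**Proof.** Identify the blank with $\{1\}$ and the other symbols with subsets of $\{2,\dots,b\}$ of size $\lfloor(b-1)/2\rfloor$. Then no symbol is contained in another.

Take blocks $1,\dots,n+1$, where block $i$ has the places $(i,1),\dots,(i,b)$. The first $n$ blocks hold the queue, and the last is a buffer. The letters act as follows.

- Letter $0$ sends block $1$ to $\mathbf 0$, moves $(i,j)$ to $(i-1,j)$ for $i\ge2$, and fixes $\mathbf 0$.

- Letter $2$ moves $(i,j)$ to $(i,j+1)$ for $j<b$, and $(i,b)$ to $\mathbf 0$, in the two blocks $i\in\{1,n+1\}$. It fixes the other blocks and $\mathbf 0$.

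- Letter $1$ acts like letter $2$, except that it sends $(1,b)$ to $\mathbf 1$ and $\mathbf 0$ to $(n+1,1)$.

Starting from empty blocks, the word $(10)^n$ fills the queue with blanks and does not fail.

For $A\subseteq\{1,\dots,b\}$, let $v(A)$ be the word of length $b$ whose $j$-th letter is $1$ if $b+1-j\in A$, and $2$ otherwise. This word fails iff the content of block $1$ meets $A$. Otherwise, it empties block $1$, sets the buffer to $A$, and leaves the other blocks unchanged.

Let $A$ and $A'$ be symbols, and let $\bar A$ be the complement of $A$. The word $v(\bar A)\,v(A')\,0$ has length $2b+1$. It avoids failure iff the front symbol is contained in $A$, that is, equals $A$. In that case, it removes $A$ and appends $A'$.

Let $\mathcal L$ consist of the concatenations of such words whose pairs $(A,A')$ label a path from the initial state to an accepting state in the control graph of $K$. This language is regular and independent of $n$. So $(10)^n\mathcal L$ has a complete deterministic automaton with $2n+O(1)$ states.

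Add these states as places, moved by the automaton's transitions, and let $r_0$ be its initial state. Only its rejecting states are unsafe. The accepted words then describe exactly the accepting runs of $K$. □

**Proof of Theorem 6.1 (lower bounds).** Fix a large $b$, and note that $\log\gamma_b=b-O(\log b)$. We use two machines that do not depend on $n$. Each writes a marker in its first step and then works in rounds. A round processes $n-1$ digit positions, least significant first, and then reads and rewrites the marker. Acceptance is possible only at the end of a round.

By Lemma 6.2 and Theorem 4.1 with $c=m$, we may take $n=(1-o(1))\omega/(b+2)$. We obtain
$$T=\{t_1+\kappa r\mid\text{the machine can accept after }r\ge1\text{ rounds}\},$$
where $\kappa=(2b+1)n$ and $t_1=t_0+2n+2b+1$.

*Delay and threshold.* The first machine realizes Wielandt's classical pattern of two cycles whose lengths differ by one. Let $\beta=\gamma_b-2$ and $N=\beta^{n-1}$. The machine keeps a counter modulo $N$ in base $\beta$, reading blanks as zeros. In each round, it adds $1$. If the counter is $0$, it may add $2$ instead. It accepts iff the new value is $0$.

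Thus it can accept after $r\ge1$ rounds iff $r$ is a sum of terms $N-1$ and $N$. The least such $r$ is $N-1$. By Sylvester's formula, the largest integer that is not such a sum is $N^2-3N+1$. This last gap lies before the threshold, since it would otherwise recur. So the delay is at least $N-1$, and the threshold is at least $N^2-3N+1$. Here,
$$\log N\ge(1-O(\tfrac{\log b}b)-o(1))\,\omega .$$

*Period.* Now let $\beta=\lfloor\sqrt{\gamma_b-2}\rfloor$ and $N=\beta^{n-1}$. Each position holds two digits, so the second machine stores two numbers $p,q\in\{1,\dots,N\}$, with $N$ written as $0$. In round $1$, it guesses $p$ and sets $q=1$. In each later round, it sets $q$ to $1$ if $q=p$, and increments $q$ otherwise. It compares $p$ and $q$ while writing them, and accepts iff they differ.

After round $r$, we have $q=p$ iff $p$ divides $r$. So the machine can accept after $r$ rounds iff $r$ is not a multiple of $\Lambda=\mathrm{lcm}(1,\dots,N)$.

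Any eventual period of $T$ is a multiple of $\kappa$ and must map gaps of the progression to gaps. It is therefore a multiple of $\kappa\Lambda$. Since $\Lambda\ge2^N$ for $N\ge7$ [20],
$$\log\log\mathrm{per}\ge\log N\ge(\tfrac12-O(\tfrac{\log b}b)-o(1))\,\omega .$$
As $b$ was arbitrary, all three bounds follow. □

### 6.3 SYSTEMS AT REST

The next result shows that this growth requires neither changing equations nor any actual activity.

**Theorem 6.3** *Fix $d\ge3$. Among autonomous systems of width $l$, the largest delay and threshold are $2^{\Theta(d^l/\sqrt l)}$, and the largest period is $2^{2^{\Theta(d^l/\sqrt l)}}$. The same holds among autonomous systems at rest.*

**Proof.** The upper bounds are contained in Theorem 6.1. For the lower bounds, repeat Section 6.2 with Theorem 4.2 in place of Theorem 4.1, using $\omega(d,l-6)$ places. □

We finally classify the problem of whether an event ever becomes a cause.

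**Theorem 6.4** *Given an autonomous system with $d=3$ whose maps are Boolean circuits, deciding whether $T\ne\emptyset$ is EXPSPACE-complete. Hardness holds for systems at rest.*

**Proof.** For membership, guess a choice layer by layer and store only the current triple. This needs exponential space, and Savitch's theorem applies.

For hardness, take a one-tape Turing machine that uses exponential space, and an input $v$. A ring machine $K$ with a fixed alphabet, $O(|v|)$ control states, and an exponentially long queue can write $v$ in its first round and then simulate one move per round. Thus $L_n(K)\ne\emptyset$ iff $v$ is accepted.

Apply Lemma 6.2, obtaining the automaton for $\mathcal L$ by the subset construction. The places have names of a common polynomial length. The set of names, the safe places, and $\delta$ are computable in polynomial time. Write each name $\eta$ over $\{1,2\}$ and identify it with the state $(2,\eta,0)$. These states form a $1$-admissible antichain. Theorem 4.2 gives a system of polynomial width, and circuits for its maps can be constructed in polynomial time. □

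## 7 THE UPDATED DEFINITION

In [13], AC2(b) is strengthened: it must also hold when any subset of $W$ is *released*, that is, left to follow its equations. The following theorem shows that the orders of growth are unaffected.

**Theorem 7.1** *Fix $d\ge3$, and use the updated AC2(b). Weak causes in layered models can be decided in time $2^{O(d^l/\sqrt l)}L^{O(1)}$ and, under SETH, not in time $2^{o(d^l/\sqrt l)}L^{O(1)}$. Theorems 6.3 and 6.4 remain true.*

**Proof.** Now $B_{i+1}$ arises from $f_i(B_i)$ by changing arbitrary entries to those of $\hat z_{i+1}[w_{i+1}]$, and $B_0$ arises likewise from $\{\hat z_0\}$. So each $B_i$ is downward closed with respect to one of $d^l$ base states. Lemma 3.2, applied to $l$ coordinates, bounds the number of triples by $2^{O(d^l/\sqrt l)}$. All upper bounds follow as before.

For the lower bounds, replace $I$ by two variables whose equations are the constant $0$. Three pairs in $\{1,2\}^2$ encode the letters, and they also play the role of $I\ne0$ in the start-up. Every other pair sends $Z$ to $\mathbf 0$, unless $E=2$ in Theorem 4.2. By $(*)$, a successful choice cannot use such a pair in a step of the simulation. So Theorems 4.1 and 4.2 hold with the width increased by one.

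The successful choices constructed there fix only inputs and $E$. Releasing one of these has the same effect on $Y$ as resetting the next $Z$, $P$, or $Q$. Hence these choices also satisfy the updated condition. Conversely, the updated condition implies the original one. □

## 8 SUMMARY AND OUTLOOK

We have shown that the resets in AC2(b) give a layer of a causal model a memory of $(1+o(1))\omega$ bits, although its state has only $l\log d$ bits. This determines the worst-case delay, threshold, and period of causation in stationary systems. Under SETH, it also determines the exponent for deciding causes and explanations in layered graphs and in causal trees of in-degree 2.

Our constructions need three values per variable, and in regime (I) they allow a variable to depend on the whole preceding layer. We have not determined the leading constants for autonomous systems or for the updated definition. It would also be interesting to find the exact bounds for layered graphs of bounded in-degree and for the general decompositions of [7].
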